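# Efficiency Bounds for Dynamic Quantile Preferences Estimation with Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, de Castro and Galvao (2026) estimate the risk-attitude quantile $\tau$ from one quantile Euler equation per asset. This paper bounds the precision attainable from the same data when the equation holds for all long-only portfolios of those assets. We assume iid sampling, discrete instruments and smooth densities with bounded convex support. For two assets we obtain the efficiency bound in closed form. At every $\tau$, the asset-by-asset estimator can miss it by an arbitrarily large factor. With a relevant instrument and homoskedastic, strongly log-concave pricing errors, one extra portfolio guarantees identification. For $m$ assets we study homoskedastic elliptical errors, for which $\tau=1/2$. If these are weakly correlated and not nearly collinear, the asset-by-asset variance is at least of order $1/m$, whereas the best attainable variance is $e^{-\Theta(m)}$. Under equal positive correlations, the former stays above a constant and the latter is $m^{-\Theta(1)}$.

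*Keywords:* quantile utility maximization, semiparametric efficiency, test assets

## 1. Introduction

In the dynamic quantile model of de Castro and Galvao (2019), an agent ranks continuation values by their $\tau$-quantile, and $\tau$ measures the risk attitude. Econometric work first held $\tau$ fixed (de Castro, Galvao, Kaplan and Liu, 2019). De Castro, Galvao and Ota (2026) used the Euler equations of two assets to estimate $\tau$ at the cube-root rate. Liu, de Castro and Galvao (2026), henceforth LCG, stack one equation per asset in a smoothed generalized method of moments (GMM) criterion. Assuming identification, they reach the root-$n$ rate.

We ask how far their estimator can be improved without new data. Under expected utility the Euler equation is linear in the return, so a portfolio of test assets adds no moment condition. The quantile Euler equation is nonlinear, and each portfolio supplies a new one.

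We assume that the equation holds for every long-only portfolio. This is stronger than the moment conditions of LCG, but it is what their Euler equation asserts once funds count as assets. Without it, repackaging can move the estimand almost anywhere in $(0,1)$. We also assume iid data, discrete instruments and smooth densities with bounded convex support.

The paper makes four contributions. First, for any number of assets, we give a local minimax lower bound for $\tau$. It depends only on $\tau$ and on the probabilities that all pricing errors are negative and that all are positive.

Second, for two assets we find the exact efficiency bound for all three preference parameters. GMM with $k$ equally spaced portfolios comes within $O(k^{-2})$ of it. The asset-by-asset estimator can be worse by any factor, at every $\tau$. In one simple design, adding the equally weighted portfolio divides the variance by 18.

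Third, we prove the identification conditions that LCG assume. With a relevant instrument and homoskedastic, strongly log-concave pricing errors, any three portfolios of two assets give global identification and full rank.

Fourth, in homoskedastic elliptical designs, where $\tau=1/2$, portfolios change how precision grows with the number $m$ of assets. Under weak correlation and no near collinearity, the variance falls from at least order $1/m$ to $e^{-\Theta(m)}$. Under equal positive correlations it falls from at least a constant to $m^{-\Theta(1)}$. Our upper and lower bounds match up to the constants in these exponents, which we do not determine. When correlations are nonnegative, an exponentially small variance requires exponentially many portfolios.

Efficiency bounds for a fixed list of conditional restrictions go back to Chamberlain (1987); Komunjer and Vuong (2010) treat conditional quantiles. Carrasco and Florens (2000) develop GMM for a continuum of moments. Our continuum is a partial form of angular symmetry (Rousseeuw and Struyf, 2004), and its two-asset representation is close to the bivariate sign test of Hodges (1955).

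The identification proof uses the second derivative of portfolio quantiles due to Gourieroux, Laurent and Scaillet (2000). Its convexity conclusions have known counterparts for centrally symmetric laws (Ball, 1988; Meyer and Reisner, 1991; Bobkov, 2010), but central symmetry would force $\tau=1/2$. The many-asset construction is an extrapolation in the spirit of the generalized jackknife (Schucany, Gray and Owen, 1971). We know of no earlier efficiency analysis of portfolio moments in the quantile model.

Section 2 presents the model, Section 3 its moment conditions and Section 4 the estimators. Section 5 contains the results, Section 6 a numerical illustration, and Section 7 concludes. Proofs are in the Appendix.

*Notation.* $Q_u$ is the $u$-quantile, $1\{\cdot\}$ the indicator, $\mathbf 1$ a vector of ones and $\Delta_m$ the unit simplex in $\mathbb R^m$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. When $m=2$, we write $w\in[0,1]$ for the portfolio $(1-w,w)$, and a dot denotes a derivative in $w$.

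## 2. The Economic Model

### 2.1 Euler equation

A consumer with discount factor $\delta$, utility $c^{1-\gamma}/(1-\gamma)$ and quantile $\tau$ invests in $m\ge2$ assets with gross returns $R\in(0,\infty)^m$. Lemma 6 of LCG, taken from de Castro, Galvao and Ota (2026), states that every asset held with positive weight satisfies
$$Q_\tau\big[\delta(c_{t+1}/c_t)^{-\gamma}R_j\mid\mathcal F_t\big]=1. \tag{1}$$

Let $C=\ln(c_{t+1}/c_t)$, $D=(1,-C)^\top$, $\beta=(\ln\delta,\gamma)^\top$ and $\theta=(\beta^\top,\tau)^\top$. Define the pricing errors and the portfolio indicators by
$$X(\beta)=e^{\beta^\top D}R-\mathbf 1,\qquad I_w(\beta)=1\{w^\top X(\beta)\le0\},\quad w\in\Delta_m .$$
We omit the argument at the true value $\beta_0$. Let $Z$ be an instrument known at time $t$.

### 2.2 Repackaging

**Assumption 1.** $\mathrm E[I_w\mid Z]=\tau_0$ for every $w\in\Delta_m$.

LCG impose this restriction only on the menu $\mathcal W_0=\{e_1,\dots,e_m\}$ of individual assets. If all assets are held, offering a fund $w$ leaves the budget set unchanged, and some optimal portfolio holds the fund. Equation (1) for the enlarged market then gives Assumption 1. The two assets in the application of LCG, financial wealth and total wealth, are themselves portfolios.

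We maintain Assumption 1 as a hypothesis and do not claim that optimization implies it for arbitrary shocks. The first example shows what can happen without it.

**Example 1.** Let $m=2$ and let $X=\xi+(0,a)^\top$ be independent of $Z$. Here $a>0$ is small, and $\xi$ is spherical with a positive density on the disc of radius $1/2$. Then
$$Q_u[w^\top X]=aw+\sigma(w)Q_u[\xi_1],\qquad \sigma(w)=\sqrt{w^2+(1-w)^2}.$$
If $|Q_u[\xi_1]|>a$, this function has derivatives of opposite signs at $w=0$ and $w=1$. It therefore takes a common value $q$ at two funds $w\ne w'$.

For those funds the restrictions of LCG hold exactly, with $\delta=\delta_0/(1+q)$, $\gamma=\gamma_0$ and $\tau=u$. Under Assumptions 2 and 3 below this solution is unique, by Lemma A.1(a) and $\sigma(w)\ne\sigma(w')$. One economy thus yields every value of $\tau$ outside a small interval around $1/2$, depending on the funds chosen.

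The second example shows that Assumption 1 can hold for an optimizing consumer whose pricing errors sometimes differ in sign.

**Example 2.** Fix $\delta,\gamma,\tau\in(0,1)$. The function $\chi(y)=y-y^\gamma$ is strictly convex, vanishes at $1$ and is increasing near $1$. Let returns be iid with $R=(Y-\varepsilon,Y+\varepsilon)$. Take $Y$ supported near $1$, such that $\chi(Y)$ has mass $\tau$ below zero and a density that is positive and even near zero. Take $\varepsilon$ independent of $Y$, continuous and symmetric, with sufficiently small support.

Convexity gives $\mathrm P(Y\le1+x)+\mathrm P(Y\le1-x)>2\tau$ for small $x>0$. Hence $w=1/2$ has $\tau$-quantile return $1$, and every other portfolio has a smaller one. The Bellman equation is solved by an isoelastic value function, this portfolio and the saving rate $\delta^{1/\gamma}$. Consequently $\delta(c_{t+1}/c_t)^{-\gamma}=Y^{-\gamma}$, and $I_w=1\{\chi(Y)+(2w-1)\varepsilon\le0\}$ has mean $\tau$ for every $w$.

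## 3. Moment conditions representation

Let $\pi_-(Z)=\mathrm P(X\le0\mid Z)$ and $\pi_+(Z)=\mathrm P(X>0\mid Z)$. Call the remaining event *mixed*, and define
$$B=\begin{cases}1&\text{if }X\le0,\\ 0&\text{if }X>0,\\ (\tau_0-\pi_-)/(1-\pi_--\pi_+)&\text{on the mixed event.}\end{cases}$$
Under Assumption 1, $B$ is the conditional mean of every $I_w$ given $Z$ and which of these three events occurs. Let $v(Z)=\mathrm{Var}(B\mid Z)$.

With two assets, set $\bar I=(I_0+I_1)/2$. When $X_1X_2<0$, let $W=X_1/(X_1-X_2)$ be the portfolio with zero pricing error, and let $S=\operatorname{sign}X_2$. Otherwise set $S=W=0$.

**Lemma 1.** *Let $m=2$ and let $X$ have a density given $Z$. Assumption 1 holds if and only if*
$$\mathrm E[\bar I\mid Z]=\tau_0\quad\text{and}\quad \mathrm E[S\mid W,Z]=0 .$$
*In that case $B=\bar I$ almost surely.*

The restrictions of LCG amount to the first equation together with $\mathrm E[S\mid Z]=0$. Portfolios add the conditioning on $W$.

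## 4. The smoothed GMM estimators

A *menu* is a finite set $\mathcal W\subset\Delta_m$. For discrete $Z$, let $\hat M_n(\theta)$ stack, over $w\in\mathcal W$ and the values $z$, the sample means of
$$1\{Z=z\}\Big[\tilde I\big(-(\beta^\top D+\ln w^\top R)/h_n\big)-\tau\Big].$$
Here $\tilde I$ is the smoothed indicator of LCG, and $h_n=0$ denotes the unsmoothed version. The two-step estimator minimizes $\hat M_n^\top\hat\Sigma^{-1}\hat M_n$, where $\hat\Sigma$ is the sample covariance of the moments at a first-step estimate. The menu $\mathcal W_0$ gives the estimator of LCG with saturated instruments.

## 5. Large sample properties

### 5.1 Assumptions

**Assumption 2.** The observations $(Z_i,C_i,R_i)$ are iid with law $P$, and $Z$ has finite support. The value $\theta_0$ is interior to a compact parameter space in $\mathbb R^2\times(0,1)$. Given $Z=z$, the vector $(X,C)$ has a twice continuously differentiable density $p_z$ on $\mathbb R^{m+1}$. The set $\{p_z>0\}$ is bounded and convex, and it contains a point with $x=0$.

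**Assumption 3.** $C=\mu(Z)+\eta$, where $\mu(Z)$ is not constant and $(X,\eta)$ is independent of $Z$.

**Assumption 4.** $(X,\eta)$ and $(-X,-\eta)$ have the same law. The vector $X$ is elliptical, with standard deviations $\sigma_j$ and correlation matrix $\Omega$.

Assumption 3 combines homoskedasticity with instrument relevance. Assumptions 3 and 4 are used only where stated, and together with Assumption 2 they imply Assumption 1 with $\tau_0=1/2$. Like the simulation designs of LCG, they restrict the data directly and are not derived from the consumer's problem.

### 5.2 Asymptotic variance and a lower bound

Let $g_w(z)>0$ be the conditional density of $w^\top X$ at zero. The negative gradient of $\mathrm E[I_w(\beta)-\tau\mid Z=z]$ at $\theta_0$ is
$$H_w(z)=\begin{pmatrix}g_w(z)\,\mathrm E[D\mid w^\top X=0,Z=z]\\ 1\end{pmatrix}.$$
For a menu $\mathcal W$, let $H(z)$ have rows $H_w(z)^\top$, and let $\Sigma(z)$ be the conditional covariance of the $I_w$. It is nonsingular, because crossing the hyperplane $w^\top x=0$ at a generic point near the origin changes only $I_w$. Put
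$$\mathcal I(\mathcal W)=\mathrm E\big[H(Z)^\top\Sigma(Z)^{-1}H(Z)\big].$$

We say that $\mathcal W$ *identifies* $\theta_0$ if $\theta_0$ is the only solution of its moment conditions and $\mathcal I(\mathcal W)$ is nonsingular. These are the requirements in Assumptions A4 and A10(ii) of LCG. The two-step estimator then satisfies
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N\big(0,\mathcal I(\mathcal W)^{-1}\big).$$
With smoothing, this is Theorem 5 of LCG under their regularity conditions. Without smoothing, it follows under Assumptions 1 and 2 from Pakes and Pollard (1989), since the indicators form a Vapnik–Chervonenkis class with differentiable means. Other instruments or weighting matrices cannot lower this variance.

By the Gauss–Markov theorem, the asymptotic variance of $\hat\tau$ is
$$V(\mathcal W)=\inf\Big\{\mathrm E\Big[\Big(\sum_{w\in\mathcal W}\lambda_w(Z)(I_w-\tau_0)\Big)^2\Big]:\ \mathrm E\sum_{w\in\mathcal W}\lambda_w(Z)H_w(Z)=(0,0,1)^\top\Big\}. \tag{2}$$
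We use (2) as the definition for all menus, with $\inf\emptyset=\infty$, and set $V^*=\inf_{\mathcal W}V(\mathcal W)$.

Call $b$ a *local minimax bound* for $a^\top\theta$ if there is a family of laws $P_\theta$ with two properties. Each $P_\theta$ satisfies Assumption 1 at $\theta$, with $|dP_\theta/dP-1|=O(\|\theta-\theta_0\|)$ uniformly. Moreover, every sequence of estimators $T_n$ satisfies
$$\lim_{t\to\infty}\liminf_{n\to\infty}\sup_{\|\theta-\theta_0\|\le t/\sqrt n}n\,\mathrm E_\theta(T_n-a^\top\theta)^2\ge b,$$
where the supremum runs over the family. As usual for moment models, the perturbed densities need not be smooth.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\underline V=\frac1{\mathrm E[1/v(Z)]}$$
*is a local minimax bound for $\tau$, even when $\beta_0$ is known. Moreover, $V^*\ge\underline V$ and $v\ge(1-\tau_0)^2\pi_-+\tau_0^2\pi_+>0$.*

Thus portfolios cannot improve the root-$n$ rate. The remaining results concern the variance.

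### 5.3 Two assets

On the mixed event, $W$ has the conditional sub-density
$$f(w\mid z)=\iint|t|\,p_z\big(-wt,(1-w)t,c\big)\,dt\,dc>0 .$$
With $\bar H=(H_0+H_1)/2$, define
$$\mathcal I^*=\mathrm E\left[\frac{\bar H(Z)\bar H(Z)^\top}{v(Z)}+\int_0^1\frac{\dot H_w(Z)\dot H_w(Z)^\top}{f(w\mid Z)}\,dw\right].$$

**Theorem 3.** *Let $m=2$ and let Assumptions 1 and 2 hold.*

*(i) For a menu $0=w_0<\dots<w_k=1$, the matrix $\mathcal I^*-\mathcal I(\mathcal W)$ is positive semidefinite and is $O(\max_l|w_l-w_{l-1}|^2)$.*

*(ii) $\mathcal I(\mathcal W_0)=\mathcal I^*$ if and only if $\dot H_w(z)/f(w\mid z)$ is constant in $w$ for every $z$.*

*(iii) If $\mathcal I^*$ is nonsingular, then $a^\top(\mathcal I^*)^{-1}a$ is a local minimax bound for $a^\top\theta$, for every $a\in\mathbb R^3$. In particular, $V^*$ is a local minimax bound for $\tau$.*

The bound depends on how $H_w$ varies along the whole segment, whereas $\mathcal W_0$ uses only its endpoints. The next theorem gives conditions under which diversification forces such variation.

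**Theorem 4.** *Let $m=2$ and let Assumptions 1–3 hold. Suppose that the density $p$ of $X$ is strongly log-concave, meaning that $p(x)e^{\epsilon\|x\|^2}$ is log-concave for some $\epsilon>0$.*

*(i) The map $w\mapsto Q_u[w^\top X]$ is strictly concave for $u<\tau_0$ and strictly convex for $u>\tau_0$. The map $w\mapsto1/g_w$ is strictly convex.*

*(ii) Every menu with at least three portfolios identifies $\theta_0$.*

Under these conditions, $\tau_0$ is the only level at which mixing the assets neither raises nor lowers the quantile of the pricing error relative to the weighted average of the two assets' quantiles.

**Corollary 5.** *For every $\tau_0\in(0,1)$ and $L<\infty$, there is a law satisfying the conditions of Theorem 4 under which $\mathcal W_0$ identifies $\theta_0$ and*
$$V(\mathcal W_0)\ge L\,V(\{0,\tfrac12,1\}).$$
*There is also a law satisfying those conditions with $V(\mathcal W_0)=\infty$.*

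### 5.4 Many assets

Let $\bar r=m^{-2}\sum_{j,k}|\Omega_{jk}|$, which equals $1/m$ for uncorrelated errors.

**Theorem 6.** *Let Assumptions 2–4 hold, so that $\tau_0=1/2$. Every menu with $V(\mathcal W)<\infty$ identifies $\theta_0$. There are absolute constants $c,r_0>0$ such that the following hold, whatever the $\sigma_j$.*

*(i) If $\bar r\le r_0$, then $V^*\le e^{-c/\bar r}$.*

*(ii) Suppose that $\bar r\le L/m\le r_0$ and that all eigenvalues of $\Omega$ are at least $1/L$. Then*
$$V(\mathcal W_0)\ge\frac1{2\pi Lm},\qquad \tfrac12\big(2\sqrt L\big)^{-m}\le\underline V\le V^*\le e^{-cm/L}.$$

*(iii) Suppose that all off-diagonal entries of $\Omega$ equal a fixed $r\in(0,1)$. Then $V(\mathcal W_0)\ge r/(2\pi)$. For some $c(r)>0$ and all large $m$,*
$$m^{-(1-r)/r+o(1)}\le\underline V\le V^*\le m^{-c(r)} .$$
*Portfolios of at most two assets achieve the last inequality.*

The idea behind (i) is as follows. Average the sign of the pricing error over all equally weighted portfolios of $s$ standardized assets. The low-order components of this average depend on $s$ through the powers $s^{\pm1/2},s^{\pm3/2},\dots$. Under any law satisfying Assumption 1, its mean is $1-2\tau$ for every $s$. A signed combination of sizes can therefore cancel those components and keep the mean.

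The constant $c$ supplied by the proof is minute, of order $10^{-38}$. Parts (i) and (ii) establish the order of the exponent and do not quantify the gain at realistic $m$.

The construction uses exponentially many portfolios. With nonnegative correlations this cannot be avoided.

**Theorem 7.** *Let Assumptions 2–4 hold, and let all entries of $\Omega$ be nonnegative. Every menu of $N$ portfolios has $V(\mathcal W)\ge1/(8N^3)$.*

## 6. Numerical illustration

Let Assumptions 2–4 hold with two uncorrelated errors, and put $\varsigma=\sigma_2/\sigma_1$. Index portfolios by the angle $\phi=\arctan(\varsigma w/(1-w))$. Then $g_w\propto\varsigma\cos\phi+\sin\phi$, $f\,dw=d\phi/\pi$ and $v=1/8$. Equation (A.4) and its limit over fine grids give
$$V(\mathcal W_0)=\frac18+\frac{(1+\varsigma)^2}{8(1-\varsigma)^2},\qquad V^*=\frac18+\frac{(1+\varsigma)^2}{\pi^2(1+\varsigma^2)-4\pi\varsigma}.$$

**Table 1.** Asymptotic variance of $\hat\tau$, with $\delta$ and $\gamma$ unknown.

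| $\sigma_2/\sigma_1$ | Two assets | Adding $w=1/2$ | Bound $V^*$ |
|---|---|---|---|
| 1.0 | $\infty$ | 0.854 | 0.683 |
| 1.2 | 15.250 | 0.834 | 0.663 |
| 2.0 | 1.250 | 0.643 | 0.497 |

The asset-by-asset estimator deteriorates as the two marginal laws approach each other. LCG report the same difficulty in their second simulation design, whose coefficients have slopes in the ratio $6/5$. In Table 1, a single portfolio removes most of the loss.

## 7. Conclusion

When the quantile Euler equation is invariant to repackaging, portfolios carry information that individual assets do not. We computed this information exactly for two assets. For many assets with homoskedastic elliptical errors, under weak or equal positive correlation, we found the best variance up to the constant in the exponent. Open problems include that constant, many-asset bounds beyond elliptical laws, and the extension to dependent data.

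## Appendix A. Proofs

We use three classical results.

- **Local asymptotic minimax theorem** (van der Vaart, 1998, Theorem 8.11). If a family is differentiable in quadratic mean with nonsingular information $\mathcal J$, the minimax inequality of Section 5.2 holds with $b=a^\top\mathcal J^{-1}a$.
- **Prékopa's theorem** (1973). Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Sheppard's formula.** For a spherical $\xi$ with a density and unit vectors $u,u'$, we have $\mathrm E[\operatorname{sign}(u^\top\xi)\operatorname{sign}(u'^\top\xi)]=\frac2\pi\arcsin(u^\top u')$.

### A.1 Lower bounds and two-asset efficiency

**Proof of Lemma 1.** For each $w$, almost surely,
$$I_w=I_0-S\,1\{W\le w\}. \tag{A.1}$$
Hence $\mathrm E[I_w\mid Z]$ is constant in $w$ if and only if $\mathrm E[S\mid W,Z]=0$, and the constant is then $\mathrm E[\bar I\mid Z]$. Finally, $\bar I$ equals $1$, $0$ and $1/2$ on the three events defining $B$, so it equals its conditional mean $B$. ∎

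**Proof of Theorem 2.** The bound on $v$ follows from the definition of $B$, and $\pi_\pm>0$ by Assumption 2.

Let $\ell=(B-\tau_0)/v(Z)$. It is bounded, $\mathrm E[\ell\mid Z]=0$, and $\mathrm E[I_w\ell\mid Z]=\mathrm E[B\ell\mid Z]=1$ for every $w$. For small $t$, the law $(1+t\ell)\,dP$ therefore satisfies Assumption 1 at $(\beta_0,\tau_0+t)$. This family is differentiable in quadratic mean with information $\mathrm E\ell^2=1/\underline V$, which gives the minimax bound.

If $\lambda$ is feasible in (2), then $\mathrm E[\ell\sum_w\lambda_w(Z)(I_w-\tau_0)]=1$. The Cauchy–Schwarz inequality gives $V(\mathcal W)\ge\underline V$. ∎

**Proof of Theorem 3.** *Parts (i) and (ii).* Replace the moments $I_{w_l}-\tau_0$ by $\bar I-\tau_0$ and the increments $I_{w_l}-I_{w_{l-1}}$. This linear change is invertible.

By (A.1), the increments are supported on disjoint events on which $\bar I=1/2$. Given $Z$, they have mean zero and variance $f_l=\int_{w_{l-1}}^{w_l}f\,dw$. All the new moments are therefore conditionally uncorrelated. With $d_l=H_{w_l}-H_{w_{l-1}}$,
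$$\mathcal I(\mathcal W)=\mathrm E\Big[\frac{\bar H\bar H^\top}{v}+\sum_l\frac{d_ld_l^\top}{f_l}\Big].$$
It follows that
$$\mathcal I^*-\mathcal I(\mathcal W)=\mathrm E\sum_l\int_{w_{l-1}}^{w_l}\Big(\frac{\dot H_w}{f}-\frac{d_l}{f_l}\Big)\Big(\frac{\dot H_w}{f}-\frac{d_l}{f_l}\Big)^{\!\top}f\,dw .$$
The function $\dot H_w/f$ is Lipschitz by Assumption 2, and $d_l/f_l$ is its $f$-weighted mean on the $l$-th interval. This proves (i) and (ii).

*Part (iii).* Define $S(\beta)$, $W(\beta)$ and $\bar I(\beta)$ from $X(\beta)$ as in Section 3. The vector $X(\beta)$ is a positive multiple of $X-\kappa\mathbf 1$, where $\kappa=e^{-(\beta-\beta_0)^\top D}-1$ is a function of $\beta$ and $C$.

The map $(w,t)\mapsto(-wt,(1-w)t)$ has absolute Jacobian $|t|$. Hence, under $P$, the sub-density of $W(\beta)$ on $\{S(\beta)=\pm1\}$ is
$$q^\pm_\beta(w\mid z)=\iint_{\pm t>0}|t|\,p_z\big(\kappa-wt,\ \kappa+(1-w)t,\ c\big)\,dt\,dc .$$
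These functions are twice continuously differentiable in $(\beta,w)$. They equal $f/2$ at $\beta_0$ by Lemma 1, so they are bounded away from zero nearby. By (A.1), $q_\beta^+-q_\beta^-=-\partial_w\mathrm E[I_w(\beta)\mid Z]$. Therefore, uniformly in $w$,
$$q_\beta^+-q_\beta^-=(\theta-\theta_0)^\top\dot H_w+O(\|\theta-\theta_0\|^2). \tag{A.2}$$

Let $F_\beta(Z)$ and $v_\beta(Z)$ be the conditional mean and variance of $\bar I(\beta)$ under $P$. Both are twice continuously differentiable in $\beta$. For $\theta$ near $\theta_0$, define
$$\frac{dP_\theta}{dP}=\left[1-S(\beta)\,\frac{q_\beta^+-q_\beta^-}{2q_\beta^{S(\beta)}}\big(W(\beta)\mid Z\big)\right]\left[1+\frac{(\tau-F_\beta)(\bar I(\beta)-F_\beta)}{v_\beta}\right],$$
where the first factor is $1$ if $S(\beta)=0$.

The first factor replaces both $q^+_\beta$ and $q^-_\beta$ by their average, and it preserves the law of $(Z,\bar I(\beta))$. Given $Z$, the second factor has mean one, is constant on $\{S(\beta)\neq0\}$, and moves the mean of $\bar I(\beta)$ to $\tau$. By Lemma 1, $P_\theta$ is a probability law that satisfies Assumption 1 at $\theta$.

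We have $\tau-F_\beta=(\theta-\theta_0)^\top\bar H+O(\|\theta-\theta_0\|^2)$. Together with (A.2), this gives, uniformly,
$$\frac{dP_\theta}{dP}=1+(\theta-\theta_0)^\top\ell_\beta+O(\|\theta-\theta_0\|^2),\qquad \ell_\beta=\frac{\bar I(\beta)-\tau_0}{v}\bar H-S(\beta)\frac{\dot H_{W(\beta)}}{f(W(\beta)\mid Z)} .$$
The $\ell_\beta$ are uniformly bounded and converge almost surely to $\ell_{\beta_0}$ as $\beta\to\beta_0$. By dominated convergence, the family is differentiable in quadratic mean. Its information is $\mathrm E[\ell_{\beta_0}\ell_{\beta_0}^\top]=\mathcal I^*$, which gives the minimax bound.

Enlarging a menu cannot increase $V$. Part (i) therefore shows that $V^*$ is the last diagonal entry of $(\mathcal I^*)^{-1}$. ∎

### A.2 Identification

Under Assumption 3, $g_w$ does not depend on $z$. Write $\bar\eta_w=\mathrm E[\eta\mid w^\top X=0]$.

**Lemma A.1.** *Let Assumptions 2 and 3 hold, and for (b) and (c) also Assumption 1.*

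*(a) If $\mathrm E[I_w(\beta)\mid Z]=\tau\in(0,1)$, then $\gamma=\gamma_0$ and $Q_\tau[w^\top X]=\delta_0/\delta-1$.*

*(b) If $g_w$ is not constant on $\mathcal W$, then $\mathcal I(\mathcal W)$ is nonsingular.*

*(c) If $\bar\eta_w=0$ for all $w$, then the weights in (2) may be taken nonrandom:*
$$V(\mathcal W)=\inf\Big\{\mathrm{Var}\sum_w\lambda_wI_w:\ \sum_w\lambda_w=1,\ \sum_w\lambda_wg_w=0\Big\}. \tag{A.3}$$

*Proof.* (a) With $b=\beta-\beta_0$ and $U=\ln(1+w^\top X)-b_2\eta$, we have $I_w(\beta)=1\{U\le b_2\mu(Z)-b_1\}$. The variable $U$ is independent of $Z$. Its support is an interval, because $\{p_z>0\}$ is connected. Its distribution function thus takes the value $\tau$ at no more than one point. Since $\mu(Z)$ is not constant, $b_2=0$, and the claim follows.

(b) Suppose that $H_w(z)^\top(b_1,b_2,t)^\top=g_w\,(b_1-b_2\mu(z)-b_2\bar\eta_w)+t$ vanishes for all $z$ and all $w\in\mathcal W$. Varying $z$ gives $b_2=0$. Varying $w$ then gives $b_1=t=0$.

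(c) Here $H_w(z)=(g_w,-g_w\mu(z),1)^\top$, so weights feasible in (A.3) are feasible in (2). Conversely, if $\lambda(Z)$ is feasible in (2), then $\mathrm E\lambda(Z)$ is feasible in (A.3). Its variance is no larger, by Jensen's inequality. ∎

For a two-asset grid containing $0$ and $1$, minimizing (A.3) over the uncorrelated moments in the proof of Theorem 3 gives
$$V(\mathcal W)=v+\frac{(g_0+g_1)^2/4}{\sum_l(g_{w_l}-g_{w_{l-1}})^2/f_l}. \tag{A.4}$$

The next lemma says that, for a log-concave pair, the marginal density times the conditional variance is log-concave. We have not seen it stated. Its proof borrows the idea of cutting in equal proportions from the Hadwiger–Ohmann proof of the Brunn–Minkowski inequality.

**Lemma A.2.** *If $h:\mathbb R^2\to[0,\infty)$ is continuous, compactly supported and log-concave, then $\varphi(y)=\min_c\int(t-c)^2h(y,t)\,dt$ is log-concave.*

*Proof.* Let $x_\pm=\max(\pm x,0)$ and $A_\pm(y,c)=\int(t-c)_\pm^2\,h(y,t)\,dt$. Both functions are log-concave in $(y,c)$ by Prékopa's theorem.

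Fix $y_0,y_1$ with $\varphi(y_i)>0$, and fix $\alpha\in(0,1)$ and $c\in\mathbb R$. Put $y=(1-\alpha)y_0+\alpha y_1$. The ratio $\rho_i=A_+/(A_++A_-)$ at $y_i$ is continuous in its second argument. It equals $1$ far to the left and $0$ far to the right. By the intermediate value theorem, some $x$ satisfies
$$\rho_0(c+\alpha x)=\rho_1(c-(1-\alpha)x)=:\rho .$$
These two arguments average to $c$ with weights $1-\alpha$ and $\alpha$. Since $A_++A_-\ge\varphi$, log-concavity gives
$$A_+(y,c)\ge\rho\,\varphi(y_0)^{1-\alpha}\varphi(y_1)^\alpha,\qquad A_-(y,c)\ge(1-\rho)\,\varphi(y_0)^{1-\alpha}\varphi(y_1)^\alpha .$$
Add these inequalities and minimize over $c$. ∎

**Proof of Theorem 4.** (i) The pair $(w^\top X,X_2-X_1)$ has density $h_w(y,t)=p(y-wt,\,y+(1-w)t)$. Let $M_k(w,y)=\int t^kh_w(y,t)\,dt$, and let primes denote derivatives in $y$. Since $\partial_wh_w=-th_w'$, we have $\partial_wM_k=-M_{k+1}'$.

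On the interval where $M_0>0$, put
$$\varphi_w=M_2-M_1^2/M_0=\min_c\int(t-c)^2h_w\,dt .$$
The function $\|x\|^2-(w^\top x)^2$ is convex, so $h_we^{\epsilon y^2}$ is log-concave. Lemma A.2 then gives
$$(\ln\varphi_w)''\le-2\epsilon. \tag{A.5}$$

Write $Q_u(w)=Q_u[w^\top X]$. The distribution function of $w^\top X$ has $w$-derivative $-M_1$. Implicit differentiation gives, at $y=Q_u(w)$,
$$\dot Q_u=\frac{M_1}{M_0},\qquad \ddot Q_u=-\frac{M_2'}{M_0}+\frac{2M_1M_1'}{M_0^2}-\frac{M_1^2M_0'}{M_0^3}=-\frac{\varphi_w'}{M_0}.$$
Assumption 1 says that $Q_{\tau_0}\equiv0$. Hence $M_1(w,0)=0$ and $\varphi_w'(0)=0$. By (A.5), $\varphi_w''(0)<0$ and $\varphi_w'(y)$ has the sign of $-y$. Since $Q_u(w)$ has the sign of $u-\tau_0$, so does $\ddot Q_u$.

Next, $g_w=M_0(w,0)$, so $\dot g_w=-M_1'(w,0)$ and $\ddot g_w=M_2''(w,0)$. Using $M_1(w,0)=0$,
$$0>\varphi_w''(0)=\ddot g_w-\frac{2\dot g_w^2}{g_w}=-g_w^2\,\frac{d^2}{dw^2}\Big(\frac1{g_w}\Big).$$

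(ii) A strictly convex or strictly concave function cannot take the same value at three points. By Lemma A.1(a), any solution of the moment conditions has $\gamma=\gamma_0$ and has $Q_\tau$ constant on the menu. Hence $\tau=\tau_0$, and then $\delta=\delta_0$. Likewise $g_w$ is not constant on the menu, so Lemma A.1(b) applies. ∎

**Proof of Corollary 5.** Replacing $X$ by $-X$ if necessary, assume $\tau_0\le1/2$. For $0<\epsilon<1/2$, let $Y_1,Y_2$ be independent, with densities proportional to
$$(1-4y^2)_+^3\exp\{-A(-y-\epsilon)_+^3\}\qquad\text{and}\qquad(1-y^2/\epsilon^2)_+^3 .$$
As $A$ increases from $0$ to $\infty$, $\mathrm P(Y_1\le0)$ moves continuously from $1/2$ to a limit of order $\epsilon$. Choose $\epsilon$ and $A$ so that it equals $\tau_0$.

The density of $Y_1$ is even on $[-\epsilon,\epsilon]$, and $Y_2$ is symmetric. Hence $\mathrm P(Y_1+tY_2\le0)=\tau_0$ for $|t|\le1$.

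Set $X=(Y_1-Y_2,\ \varsigma(Y_1+Y_2))$ with $\varsigma\in(0,1]$. Let $\eta$ be an independent copy of $Y_2$, let $Z$ be an independent fair coin, and let $\mu(Z)=Z$. All the conditions of Theorem 4 hold, and $\bar\eta_w=0$.

The variable $X_2$ has the law of $\varsigma X_1$. For $\varsigma<1$, their quantiles therefore agree only at zero, and $g_1=g_0/\varsigma\ne g_0$. By Lemma A.1, $\mathcal W_0$ identifies $\theta_0$.

The probability of the mixed event does not depend on $\varsigma$. By (A.4), $V(\mathcal W_0)\to\infty$ as $\varsigma\uparrow1$, and it is infinite at $\varsigma=1$. On the other hand, $g_{1/2}-g_0$ is continuous in $\varsigma$, and it is nonzero at $\varsigma=1$ by Theorem 4(i). Since $f_l\le1$, (A.4) shows that $V(\{0,\frac12,1\})$ stays bounded. ∎

### A.3 Many assets

Under Assumptions 2–4, write $X=\operatorname{diag}(\sigma)\Omega^{1/2}\xi$ with $\xi$ spherical. Let $g_*$ be the density of $\xi_1$ at zero, and let $\psi=(1/\sigma_j)_j$.

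Index portfolios by nonzero vectors $a\ge0$, through $w_j\propto a_j/\sigma_j$. The pricing error of portfolio $a$ is $(g_*/g_a)\,u_a^\top\xi$, where
$$u_a=\frac{\Omega^{1/2}a}{\sqrt{a^\top\Omega a}},\qquad g_a=g_*\frac{\psi^\top a}{\sqrt{a^\top\Omega a}}=g_*\,\psi^\top\Omega^{-1/2}u_a . \tag{A.6}$$
Signs depend only on $\xi/\|\xi\|$, so we may take $\xi$ Gaussian when computing their law.

For finitely supported weights $\lambda$, put $\Gamma_\lambda=\sum_a\lambda_a\operatorname{sign}(u_a^\top\xi)$, and write $\|\cdot\|_2$ for the $L^2$ norm. Expand $\frac2\pi\arcsin x=\sum_{k\text{ odd}}c_kx^k$, where $c_k>0$, $c_1=2/\pi$ and $\sum c_k=1$. Sheppard's formula gives
$$\|\Gamma_\lambda\|_2^2=\sum_{k\text{ odd}}c_k\Big\|\sum_a\lambda_au_a^{\otimes k}\Big\|^2. \tag{A.7}$$
Central symmetry gives $\bar\eta_w=0$. By (A.3), $4V(\mathcal W)$ is the infimum of (A.7) over weights on $\mathcal W$ with $\sum\lambda_a=1$ and $\sum\lambda_ag_a=0$.

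**Lemma A.3.** *Let $\epsilon=10^{-12}$. Let $\Omega$ be a $d\times d$ correlation matrix with $\|\Omega-\mathrm{Id}\|_{\rm op}\le\epsilon$, and let $K=\lfloor\epsilon^2d/8\rfloor\ge1$. There are weights $\lambda$ on $\{0,1\}^d\setminus\{0\}$ with $\sum\lambda_a=1$ and*
$$\Big\|\sum_a\lambda_au_a^{\otimes k}\Big\|\le2^{-K}\qquad\text{for every odd }k .$$

*Proof.* *Step 1: extrapolation weights.* Let $J=4K$ and $\nu=2K-\frac12$. For $l=0,\dots,J$, define
$$s_l=\frac{J+l}{\epsilon},\qquad \alpha_l=\frac{(-1)^l}{\mathcal N}\binom Jl(J+l)^\nu,\qquad \mathcal N=\sum_{l=0}^J(-1)^l\binom Jl(J+l)^\nu .$$
The $s_l$ are integers in $[K/\epsilon,\epsilon d]$. By the mean value theorem for finite differences, $\mathcal N=\nu(\nu-1)\cdots(\nu-J+1)\,\zeta^{\nu-J}$ for some $\zeta\in[J,2J]$. Since $\ln(i-\frac12)\ge\int_{i-1}^i\ln x\,dx$,
$$|\nu(\nu-1)\cdots(\nu-J+1)|=\prod_{i=1}^{2K}(i-\tfrac12)^2\ge\Big(\frac J{2e}\Big)^J .$$
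Thus $|\mathcal N|\ge(4e)^{-J}(2J)^\nu$, and
$$\sum_l\alpha_l=1,\qquad\sum_l|\alpha_l|\le(8e)^J\le22^{4K}. \tag{A.8}$$
A $J$-th difference annihilates polynomials of degree below $J$. Hence
$$\sum_l\alpha_ls_l^{\,j/2}=0\qquad\text{for every odd integer }j\text{ with }|j|<4K. \tag{A.9}$$

Let $a$ be the indicator vector of a uniformly random subset of size $s$, and put $T_k(s)=\mathrm E\,u_a^{\otimes k}$. Let $\lambda$ spread the mass $\alpha_l$ uniformly over the subsets of size $s_l$. We must bound $\sum_l\alpha_lT_k(s_l)$.

*Step 2: odd $k\le K$.* Put $x=a^\top(\Omega-\mathrm{Id})a/s$, so that $|x|\le\epsilon$ and
$$u_a^{\otimes k}=s^{-k/2}(\Omega^{1/2}a)^{\otimes k}(1+x)^{-k/2}.$$
Expand the last factor in powers of $x$. The term of order $i$ is $s^{-k/2-i}$ times a polynomial in $a$ of degree $k+2i$, whose coefficients do not depend on $s$.

A product of $j$ distinct coordinates of $a$ has mean $\binom sj/\binom dj$, a polynomial in $s$ of degree $j$. So the mean of the term of order $i$ is a combination of powers $s^{j/2}$ with $j$ odd and $|j|\le k+2i$. By (A.9), all terms with $i<K$ cancel.

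Cauchy's estimate on $|x|=1/2$ bounds the $i$-th Taylor coefficient by $2^{k/2+i}$. The tensor $s^{-k/2}(\Omega^{1/2}a)^{\otimes k}$ has norm $(1+x)^{k/2}\le2^{k/2}$. The remainder therefore has norm at most
$$2^k\sum_{i\ge K}(2\epsilon)^i\le2(4\epsilon)^K\le(4\epsilon)^{K/2}.$$

*Step 3: $k>K$.* Let $a'$ be an independent copy of $a$. Then
$$\|T_k(s)\|^2=\mathrm E(u_a^\top u_{a'})^k\le\mathrm E|u_a^\top u_{a'}|^K,\qquad |u_a^\top u_{a'}|\le\frac{a^\top a'/s+\epsilon}{1-\epsilon}.$$
The moment $\mathrm E(a^\top a'/s)^K$ is the probability that $K$ independent uniform draws from the second subset all lie in the first.

Suppose the earlier draws do. The next draw repeats one of them with probability at most $K/s$. If it is new, it lies in the first subset with probability at most $s/d$. For $s=s_l$, the moment is therefore at most $(K/s+s/d)^K\le(2\epsilon)^K$. Minkowski's inequality gives
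$$\|T_k(s_l)\|^2\le\Big(\frac{3\epsilon}{1-\epsilon}\Big)^K\le(4\epsilon)^K .$$

In both ranges of $k$, (A.8) now yields $\|\sum_l\alpha_lT_k(s_l)\|\le(22^4\cdot2\cdot10^{-6})^K\le2^{-K}$. ∎

**Proof of Theorem 6.** If $V(\mathcal W)<\infty$, then (A.3) shows that the menu contains two portfolios with different $g_a$. By (A.6), their pricing errors are different rescalings of one law, so their quantiles agree only at zero. Lemma A.1 gives identification.

*Part (i).* Let $\epsilon=10^{-12}$ and $N=\lfloor\epsilon/(2\bar r)\rfloor$. We have $N\le m$ because $\bar r\ge1/m$. The mean absolute off-diagonal entry of $\Omega$ is at most $\bar r$. Averaging over subsets, some $N$ assets have absolute off-diagonal correlations summing to at most $N^2\bar r\le N\epsilon/2$.

At least half of the rows of this submatrix have absolute off-diagonal sum at most $\epsilon$. Keep only the corresponding $d\ge N/2$ assets. Their errors are again elliptical, and we now let $\Omega$ and $\psi$ refer to them. The row sums give $\|\Omega-\mathrm{Id}\|_{\rm op}\le\epsilon$.

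If $r_0$ is small enough, Lemma A.3 applies with $K\ge\epsilon^3/(64\bar r)$. By (A.7) and (A.6), its weights satisfy
$$\|\Gamma_\lambda\|_2\le2^{-K},\qquad \Big|\sum_a\lambda_ag_a\Big|\le2g_*\|\psi\|\,2^{-K}.$$

It remains to make the second sum exactly zero. Let $a'=\psi$, and let $a''=e_j$, where $\psi_j$ is the smallest coordinate of $\psi$. Then
$$g_{a'}-g_{a''}\ge g_*\|\psi\|\big((1+\epsilon)^{-1/2}-d^{-1/2}\big)\ge g_*\|\psi\|/2 .$$
Moving mass at most $4\cdot2^{-K}$ between $a'$ and $a''$ makes $\lambda$ feasible in (A.3). It raises $\|\Gamma_\lambda\|_2$ to at most $9\cdot2^{-K}$. Hence $V^*\le21\cdot4^{-K}\le e^{-K}$ for small $r_0$. This proves (i) with $c=\epsilon^3/64$.

*Part (ii).* The upper bound follows from (i). On $\mathcal W_0$, the term $k=1$ of (A.7) gives
$$V(\mathcal W_0)\ge\frac1{2\pi}\min_{\mathbf 1^\top\lambda=1}\lambda^\top\Omega\lambda, \tag{A.10}$$
which is at least $1/(2\pi Lm)$.

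By symmetry, $B=1/2$ on the mixed event, so $\underline V=\pi_+/2$. Here $\pi_+$ is the orthant probability of $\mathrm N(0,\Omega)$. Since $\det\Omega\le1$, that density is at least $(2\pi)^{-m/2}e^{-L\|x\|^2/2}$. Integrating over the orthant gives $\pi_+\ge(2\sqrt L)^{-m}$.

*Part (iii), lower bounds.* In (A.10) we now have $\lambda^\top\Omega\lambda\ge r$. For the signs, represent the standardized errors as $\sqrt r\,U+\sqrt{1-r}\,\varepsilon_j$, with independent standard normal variables. A union bound gives $\mathrm P(\min_j\varepsilon_j\le-\sqrt{2\ln m})\le1/2$. Thus
$$2\underline V=\pi_+\ge\tfrac12\,\mathrm P\Big(U>\sqrt{2(1-r)r^{-1}\ln m}\Big)=m^{-(1-r)/r+o(1)} .$$

*Part (iii), upper bound.* The portfolio $a=(1-x)e_j+xe_k$, $j\ne k$, has correlation $t=\sqrt{r/a^\top\Omega a}$ with $U$. As $x$ ranges over $[0,1/2]$, $t$ ranges over $[t_-,t_+]$, where $t_-=\sqrt r<t_+=\sqrt{2r/(1+r)}<1$.

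For fixed $t$, average over all ordered pairs $(j,k)$. By (A.6), the average of $g_a$ is proportional to $t$. Given $U$, the average sign has some mean $\Phi_t(U)$. Its conditional variance is at most $4/m$, which bounds the probability that two random pairs overlap. Disjoint pairs have correlation $tt'$, so $\mathrm E[\Phi_t\Phi_{t'}]=\frac2\pi\arcsin(tt')$.

If $\lambda$ puts mass $\alpha_l$ on the average at $t_l$, it follows that
$$\|\Gamma_\lambda\|_2\le\sup_{k\ge1}\Big|\sum_l\alpha_lt_l^k\Big|+\frac2{\sqrt m}\sum_l|\alpha_l|. \tag{A.11}$$
These weights are feasible when $\sum\alpha_l=1$ and $\sum\alpha_lt_l=0$.

Take equally spaced points $t_-=t_0<\dots<t_K=t_+$, with $K\ge1$, and set
$$\mathcal B(z)=\prod_{l=0}^K\frac{z-t_l}{1-t_lz},\qquad\alpha_l=-\frac{\mathcal B(0)}{t_l\,\mathcal B'(t_l)} .$$
Since $|\mathcal B|=1$ on the unit circle, the residue theorem gives, for all $k\ge0$,
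$$\Big|1\{k=0\}-\sum_l\alpha_lt_l^k\Big|=\Big|\frac1{2\pi i}\oint_{|z|=1}\frac{\mathcal B(0)}{\mathcal B(z)}z^{k-1}dz\Big|\le|\mathcal B(0)|\le t_+^K .$$
Moreover,
$$|\mathcal B'(t_l)|\ge\prod_{j\ne l}|t_l-t_j|=\Big(\frac{t_+-t_-}{K}\Big)^Kl!\,(K-l)!\ge\Big(\frac{t_+-t_-}{2e}\Big)^K .$$
Hence $\sum|\alpha_l|\le A^K$ for some $A=A(r)>1$.

Changing $\alpha_0$ and $\alpha_K$ by $O(t_+^K)$ makes both constraints exact. By (A.11), $\|\Gamma_\lambda\|_2=O(t_+^K+A^Km^{-1/2})$, with a constant that depends only on $r$. Taking $K=\lfloor\ln m/(4\ln A)\rfloor$ completes the proof. ∎

**Proof of Theorem 7.** For $N=1$, (A.3) is infeasible. Let $N\ge2$, and let $u_1,\dots,u_N$ be the unit vectors (A.6) of the menu. They satisfy $0\le u_j^\top u_k<1$ for $j\ne k$. Fix weights with $\sum\lambda_j=1$.

Let $\xi,\xi'$ be independent standard Gaussian vectors. Put $z_j=u_j^\top(\xi+i\xi')$ and $\phi_j=\arg z_j$. Evaluating $\Gamma_\lambda$ at $\xi\cos\phi+\xi'\sin\phi$ gives
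$$\Gamma(\phi)=\sum_j\lambda_j\operatorname{sign}\cos(\phi-\phi_j),\qquad \|\Gamma_\lambda\|_2^2=\mathrm E\,\frac1{2\pi}\int_0^{2\pi}\Gamma(\phi)^2d\phi .$$

Let $\omega=\pi/N^2$. For $j\ne k$, write $z_k=\rho z_j+z'$, where $\rho=u_j^\top u_k\ge0$ and $z'$ is rotation invariant and independent of $z_j$. If $z_k$ lies in the convex cone of half-angle $\omega$ around $-z_j$, then so does $z'=z_k-\rho z_j$. This has probability $\omega/\pi=N^{-2}$. By a union bound over unordered pairs, with probability at least $1/2$ the sets $\mathcal A=\{\phi_j\}$ and $\mathcal A+\pi$ are at distance at least $\omega$ on the circle.

On that event, define
$$F(\phi)=\Big(1-\frac{2\operatorname{dist}(\phi,\mathcal A)}{\omega}\Big)_+-\Big(1-\frac{2\operatorname{dist}(\phi,\mathcal A+\pi)}{\omega}\Big)_+ .$$
Then $F=1$ on $\mathcal A$, $F=-1$ on $\mathcal A+\pi$, and $\int(F')^2\le8N/\omega$. For each $j$,
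$$\int_0^{2\pi}\operatorname{sign}\cos(\phi-\phi_j)\,F'(\phi-\pi/2)\,d\phi=2\big[F(\phi_j)-F(\phi_j+\pi)\big]=4 .$$
Sum over $j$ with weights $\lambda_j$ and apply the Cauchy–Schwarz inequality. This gives $16\le(8N/\omega)\int\Gamma^2$, that is, $\frac1{2\pi}\int\Gamma^2\ge N^{-3}$. Therefore $\|\Gamma_\lambda\|_2^2\ge1/(2N^3)$, and $V(\mathcal W)\ge1/(8N^3)$. ∎
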